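# What Non-Parity Constraints Can Count: Tight Bounds for Templated and Monotone Hashing

Claude

*Autonomous unpublished manuscript*

## Abstract

Hashing-based inference estimates the size of a set from the number of random constraints it survives. Achim, Sabharwal and Ermon proposed replacing parity constraints with random copies of an arbitrary Boolean template, in particular the monotone functions MAJORITY and TRIBES, for which they obtained one-sided guarantees. We determine how accurate this approach can be. For every template, the worst-case error of the log-count equals an explicit function of the Fourier spectrum, up to a constant factor and an additive $O(\log n)$. For monotone templates we find the optimal error at every set size: it is $\Theta(\sqrt n\log n)$ bits in the worst case and $\Theta(\log^2 n)$ bits on sets of size $2^{n/2}$. MAJORITY loses $\Theta(n)$ bits. TRIBES, after $O(n\log^2 n)$ dummy variables are added, approximates every partition function within a constant factor, and this amount of padding is optimal for monotone templates.

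## 1 Introduction

Counting the models of a formula and computing the partition function of a graphical model both require summing exponentially many terms. Random hashing reduces these sums to a small number of satisfiability or MAP queries and comes with provable accuracy (Stockmeyer, 1985; Gomes et al., 2006; Chakraborty et al., 2013; Ermon et al., 2013). The usual hash functions are parity constraints, which solvers find difficult. Later work shortened them (Ermon et al., 2014; Zhao et al., 2016; Meel & Akshay, 2020) or changed the modulus (Chakraborty et al., 2016), but these constraints are still linear equations.

Achim et al. (2016) asked whether other constraints could be used. They built a hash family from any Boolean *template* and bounded the variance of the cell size through its Fourier spectrum. They then proposed two monotone templates, MAJORITY and TRIBES, which were fast and often accurate in experiments. They regarded both as too noise stable to certify upper bounds, and proved only that the estimate is unlikely to be too large. This left two questions. How well does a given template count? How well can any monotone template count?

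In this paper we answer both. We measure a family by its *loss*, the number of bits by which the certified size of a set can fall short of its true size. Theorem 1 shows that the loss is determined by the Fourier spectrum. In particular, a balanced monotone template has loss $o(n)$ exactly when it is asymptotically uncorrelated with every weighted majority. Theorem 2 gives the least loss of a monotone template on sets of size $2^k$, for all $k$. It includes these cases, where $\gamma$ is fixed:

| Set size $2^k$ | Optimal monotone loss (bits) |
|---|---|
| $k\le\sqrt n\log n$ | $\Theta(k)$ |
| $k=n^\gamma$, $\frac12<\gamma<1$ | $\Theta(n^{1-\gamma}\log^4 n)$ |
| $k=\gamma n$, $0<\gamma<1$ | $\Theta(\log^2 n)$ |
| $n-k=O(n/\log^2n)$ | $O(1)$ |

Dummy variables move any problem into the last row. Theorem 3 shows that ordinary TRIBES constraints then give a two-sided constant-factor guarantee.

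Variance bounds, including the average universality used by Achim et al., are too weak to prove Theorems 1 and 2. For every monotone template there are sets on which the variance exceeds the squared mean by a superpolynomial factor (Section 4.1). We instead add constraints one at a time and control the overlaps of the surviving points. This idea comes from work on perceptrons (Talagrand, 1999; Perkins & Xu, 2021; Sah & Sawhney, 2023). We develop it for arbitrary templates and arbitrary sets.

Several other ingredients have precedents. Achlioptas & Peres (2004) identified correlation with majority as an obstacle to the second moment method. Wei & Ermon (2017) bounded satisfiability thresholds on the full cube through the spectrum of a fixed predicate. That random majorities lose a linear number of bits on the full cube is due to Kim & Roche (1998) and Talagrand (1999). Bogdanov & Guo (2013) used biased product distributions as hard sources for sparse extractors. Our optimal template is a variant of the random DNF of Talagrand (1996), whose noise sensitivity was studied by Mossel & O'Donnell (2003).

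## 2 Preliminaries

We write $\log$ for $\log_2$, $H_2$ for binary entropy and $d(x,x')$ for Hamming distance. The letters $c,C$ denote positive absolute constants that may change between occurrences, and $n$ is sufficiently large.

### 2.1 Counting with Templated Hash Functions

A constraint $g:\{\pm1\}^n\to\{\pm1\}$ *accepts* $x$ if $g(x)=1$.

**Definition 1** (Templated Family). *A templated family $\mathcal H$ is the law of $g=f\circ\sigma$, where $\sigma$ is a uniform signed permutation of the coordinates and the template $f$ is drawn independently from any distribution. It is* monotone *if $f$ is always monotone, and* symmetric *if $g$ and $-g$ have the same law.*

This covers both the fixed-length and the variable-length families of Achim et al. The acceptance probability $p=\Pr[g(x)=1]$ does not depend on $x$. Unless stated otherwise we assume $0.1\le p\le0.9$. Choosing the target bit of each hash function at random makes a family symmetric, with $p=1/2$. This preserves monotonicity, because $-f(-x)$ is monotone whenever $f$ is.

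**Definition 2** (Tests and Loss). *A test with parameters $m,v$ draws $g_1,\dots,g_m$ independently from $\mathcal H$. Its cell $\mathcal C$ consists of the points rejected by at most $v$ of them, and the test is* hard *if $v=0$. Its* level *is $\ell=-\log\Pr[x\in\mathcal C]$. It* detects *size $2^k$ if every set of at least $2^k$ points meets $\mathcal C$ with probability at least $3/4$. Define*
$$L(\mathcal H,k)=\inf\{k-\ell:\text{the test detects size }2^k\},\qquad L(\mathcal H)=\max_{1\le k\le n}L(\mathcal H,k).$$

By Markov's inequality, a set of at most $2^{\ell-2}$ points meets the cell with probability at most $1/4$. So the level is the log-size that a test certifies, and the loss is how far the best certificate can fall short. We always have $-1/2\le L(\mathcal H,k)\le k$. A positive $v$ amounts to one cardinality constraint on the outputs of the $g_i$. Our lower bounds on the loss hold for all $v$.

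Loss also controls weighted sums $Z=\sum_xw(x)$ with $w\ge0$. Let $w_j$ be the $2^j$-th largest weight, with $w_j=0$ for $j>n$. Grouping the weights by rank gives
$$w_0+\sum_{j\ge1}2^{j-1}w_j\ \le\ Z\ \le\ \sum_{j\ge0}2^jw_j.\tag{1}$$
The next statement is the quantile argument of Ermon et al. (2013). A maximum over an empty cell is $0$.

**Proposition 1** (Loss and Discrete Integration). *Let $L\ge0$. If for each $k$ some test of level $\ell_k\ge k-L$ detects size $2^k$, then $O(n\log(n/\delta))$ MAP queries give, with probability $1-\delta$, an estimate satisfying $2^{-L}Z/(n+1)\le\hat Z\le4Z$.*

*Proof.* For $0\le k\le n$ let $M_k$ be the median of $O(\log(n/\delta))$ independent values of $\max_{x\in\mathcal C}w(x)$ under the $k$-th test. Each value is at least $w_k$ with probability at least $3/4$. Fewer than $2^{\ell_k-2}$ points have weight above $4Z2^{-\ell_k}$, so each value exceeds that number with probability at most $1/4$. Chernoff's bound and (1) show that $\hat Z=\max_k2^{\ell_k}M_k$ works. □

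### 2.2 Fourier Spectra of Templates

Let $\chi_T(x)=\prod_{i\in T}x_i$. Let $W_j$ be the expected sum of the squared Fourier coefficients of $f-(2p-1)$ at degree $j$, so that $\sum_jW_j=4p(1-p)$. The random signs cancel all cross terms, and the permutation averages each degree. Hence for any distribution $\nu$ on the cube,
$$s(\nu):=\operatorname{Var}_g\big(\mathbf E_{x\sim\nu}\,g(x)\big)=\sum_jW_j\operatorname*{avg}_{|T|=j}(\mathbf E_\nu\chi_T)^2.\tag{2}$$
Likewise, if $x$ and $x'$ differ on a set $D$ of size $d$,
$$K(d):=\operatorname{Cov}(g(x),g(x'))=\sum_jW_j\operatorname*{avg}_{|T|=j}(-1)^{|T\cap D|}.\tag{3}$$
For a symmetric family, $(1-K(d))/2$ is the fixed-distance noise sensitivity of Achim et al.

We use three standard facts (see O'Donnell, 2014). First, the degree-one coefficients of a monotone function are its influences. By Cauchy–Schwarz, every monotone family therefore satisfies
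$$I:=\sum_jjW_j\le\sqrt{nW_1}\le\sqrt n.\tag{4}$$

Second, Kahn et al. (1988) proved that $\sum_i\mathrm{Inf}_i(f)^2\ge c\operatorname{Var}(f)^2\log^2n/n$ for every Boolean $f$. Each template has either $|\mathbf Ef-(2p-1)|\ge0.1$ or $\operatorname{Var}(f)\ge0.19$. Thus every monotone family satisfies
$$W_0+W_1\ge c\log^2n/n.\tag{5}$$

Third, the hypercontractive inequality $\|T_{\sqrt t}F\|_2\le\|F\|_{1+t}$, applied to the indicator of a set $S$ of size $2^k$, gives
$$\sum_Tt^{|T|}(\mathbf E_{x\in S}\,\chi_T)^2\le4^{t(n-k)}\qquad(0\le t\le1).\tag{6}$$

## 3 Hashing with Arbitrary Templates

Write $\|j\|=\min(j,n-j)$ and $W_{<J}=\sum_{\|j\|<J}W_j$. Degrees near $n$ are grouped with degrees near $0$ because $\chi_T$ and $\chi_{[n]\setminus T}$ agree on strings of even parity. With $J$ ranging over integers, define
$$\Lambda(\mathcal H)=\max_{2\le J\le n}\ \frac{n\log J}{J}\,W_{<J}.$$
For a symmetric family, $J=n$ shows that $\Lambda\ge\log n$.

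**Theorem 1** (The Spectrum Determines the Loss). *Every symmetric templated family satisfies*
$$c\,\Lambda(\mathcal H)\ \le\ L(\mathcal H)+\log n\ \le\ C\,\Lambda(\mathcal H).$$

The upper bound needs tests with $v>0$. Consider a template that is a random constant with probability $n^{-1/2}$ and a random parity otherwise. It has $\Lambda=O(\sqrt n)$, yet its hard cells are usually empty once $m\gg\sqrt n$.

### 3.1 Sets That Are Undercounted

If a cell contains a point of $S$, its constraints tend to favor all of $S$. Typical constraints do not, and we can measure what this costs.

**Lemma 1** (Bias Forces Loss). *Let $\nu$ be a distribution on the cube and $s=s(\nu)$. Put*
$$\Gamma=\mathbf E_\nu g-(2p-1),\qquad A(x)=\mathbf E[g(x)\Gamma],\qquad B=\{x:A(x)\ge s/2\}.$$
*Then $\nu(B)\ge s/2$. If $S\subseteq B$ has size $2^k$, every test that meets $S$ with probability at least $3/4$ satisfies $k-\ell\ge csk-C$.*

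*Proof.* We have $\mathbf E\Gamma=0$, $\mathbf E\Gamma^2=s=\mathbf E_\nu A$ and $A\le\sqrt s\le1$. Hence $s\le s/2+\nu(B)$.

For the second claim we may assume $m\ge1$. Put $M=\max(0,m-v-pm)$ and $p'=\min\{1,p+(M+\sqrt m)/m\}$. By Chebyshev's inequality, $\mathrm{Bin}(m,p')\ge m-v$ with probability at least $3/4$. Under $\mathrm{Bin}(m,p)$ that event has probability $2^{-\ell}$. Data processing for relative entropy gives $\frac34\ell-1\le Cm(p'-p)^2$, so
$$\ell\le C(1+M^2/m).\tag{7}$$

Let $\Gamma_i$ be the value of $\Gamma$ for $g_i$. Put $t=2\sqrt{ms}$ and $z=sM^2/m$. Chebyshev's inequality gives $\Pr[\sum_i\Gamma_i>t]\le1/4$.

Fix $x\in S$ and condition on values of $g_1(x),\dots,g_m(x)$ with $j\ge m-v$ acceptances. The $\Gamma_i$ remain independent, with second moments at most $10s$. Their means are $A(x)/(2p)$ for accepting constraints and $-A(x)/(2(1-p))$ for the others. If $M>0$, these means add up to
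$$\frac{A(x)(j-pm)}{2p(1-p)}\ge sM.$$
Take $\theta=M/(20m)$, and use $|\Gamma_i|\le2$ and $e^{-y}\le1-y+y^2$ for $|y|\le1$. The conditional probability that $\sum_i\Gamma_i\le t$ is at most
$$\exp(\theta t-\theta sM+10m\theta^2s)=\exp(\sqrt z/10-z/40)\le2e^{-z/80}.$$
This bound is trivial if $M=0$. A union bound over $S$ now gives
$$\tfrac34\le\tfrac14+2^{k-\ell}\cdot2e^{-z/80}.$$
By (7), $k-\ell\ge cs\ell-C$. Substituting $\ell=k-(k-\ell)$ on the right finishes the proof. □

**Lemma 2** (Two Hard Sets).

*(a) A test that meets a subcube of dimension $k$ with probability at least $3/4$ has $k-\ell\ge ck\big(W_0+(1-k/n)W_1\big)-C$.*

*(b) Let $0<\delta\le1/4$ and $s^*=\frac14\sum_jW_j(1-2\delta)^{2\|j\|}$. If $s^*\delta n\ge32$, then $L(\mathcal H,k)\ge cs^*k-C$ for all $k\le\frac14\delta n\log(1/\delta)$.*

*Proof.* (a) Let $\nu$ be uniform on the subcube. Changing signs of its free coordinates preserves both $\nu$ and the law of $g$, so $A(x)=s$ throughout the subcube. By (2), $s\ge W_0+(1-k/n)W_1$. Apply Lemma 1.

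(b) Let $\nu_0$ set each coordinate to $-1$ independently with probability $\delta$. Let $\nu$ be $\nu_0$ conditioned on an even number of minus signs, so $\nu\le2\nu_0$. With $\rho=1-2\delta$,
$$\mathbf E_\nu\chi_T=\frac{\rho^{|T|}+\rho^{n-|T|}}{1+\rho^n}.$$
Thus $s(\nu)\ge s^*$, and $\nu_0(B)\ge s^*/4\ge8/(\delta n)$. By Chebyshev's inequality, points with fewer than $\delta n/2$ minus signs have total $\nu_0$-mass at most $4/(\delta n)$. Every other point has mass at most $\delta^{\delta n/2}$. Therefore
$$|B|\ge\frac4{\delta n}\,\delta^{-\delta n/2}\ge\delta^{-\delta n/4}\ge2^k,$$
and Lemma 1 applies. □

### 3.2 Survival Without Concentration

The next lemma shows that a set can survive with constant probability even when its relative variance is exponentially large. It requires only that strongly correlated pairs contribute little to the second moment.

For a nonempty set $Y\subseteq\{\pm1\}^m$ of target outputs and $0\le t\le1$, define
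$$\Phi_i(t)=\sum_{T\subseteq[i]}t^{|T|}(\mathbf E_{y\in Y}\,\chi_T(y))^2.$$
Bounding each term, or using Parseval's identity, gives
$$\Phi_i(t)\le\min\{(1+t)^i,\ 2^m/|Y|\}.\tag{8}$$

**Lemma 3** (Survival). *Let $\mathcal H$ be symmetric and $S$ nonempty. Suppose that $\alpha,\beta\ge0$ and a function $\kappa\ge0$ satisfy the following, where $d=d(x,x')$.*

1. *$|K(d)|\le\alpha+\kappa(d)$ for all $d$.*
2. *For every distribution $\mu$ on pairs $(x,\varepsilon)\in\{\pm1\}^n\times\{\pm1\}$,*
$$\Pr_g\big[|\mathbf E_\mu\,\varepsilon g(x)|>\tfrac12\big]\le\beta+16\,\mathbf E_{\mu\otimes\mu}\,\kappa(d).$$
3. *For $x,x'$ independent and uniform in $S$,*
$$R:=\sum_{i=0}^{m-1}(m-i)^2\,\mathbf E\big[\kappa(d)\,\Phi_i(|K(d)|)\big]\le10^{-6}e^{-9\alpha m}.$$

*Then with probability at least $3/4$ there are $x\in S$ and $y\in Y$ such that $g_i(x)\ne y_i$ for at most $\lfloor10\beta m\rfloor$ indices $i$.*

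By Chebyshev's inequality, condition 1 implies condition 2 with $\beta=4\alpha$.

*Proof.* For $z=(x,y)$ put $G_i(z)=y_ig_i(x)$. Start with $P_0=S\times Y$, and let $b_i$ be the average of $G_i$ over $P_{i-1}$.

- If $|b_i|\le1/2$, set $\iota_i=1$ and $P_i=\{z\in P_{i-1}:G_i(z)=1\}$.
- Otherwise *skip* the constraint: set $\iota_i=0$ and $P_i=P_{i-1}$.

No $P_i$ is empty, so it suffices to bound the number of skips.

The function $U_i(z)=\prod_{j\le i}(1+\iota_jG_j(z))$ is a multiple of the indicator of $P_i$. Its average over $P_0$ is $F_i=\prod_{j\le i}(1+\iota_jb_j)$. Let $\xi_i$ be the average of $\kappa(d(x,x'))$ over pairs from $P_i$. Then
$$F_i^2\xi_i=\operatorname*{avg}_{z,z'\in P_0}U_i(z)U_i(z')\kappa(d).\tag{9}$$
For $0\le i<m$ put $\eta_i=1/(800(m-i)^2)$ and $V_i=\alpha+\eta_i$. Then $V:=\sum_iV_i\le\alpha m+1/400$. Let $\tau$ be the first $i<m$ with $\xi_i>\eta_i$, or $m$ if there is none.

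*One step.* Condition on $g_1,\dots,g_i$, and suppose $\tau>i$. Condition 1 gives $\mathbf Eb_{i+1}^2\le V_i$, so $\Pr[\iota_{i+1}=0]\le4V_i$. Negating $g_{i+1}$ preserves its law and $\iota_{i+1}$, and negates $b_{i+1}$ and $G_{i+1}$. Dropping the index $i+1$, we obtain
$$\mathbf E(1+\iota b)^{-2}=\mathbf E\frac{1+\iota b^2}{(1-\iota b^2)^2}\le1+5V_i,\tag{10}$$
$$\mathbf E\big[(1+\iota G(z))(1+\iota G(z'))\big]\le1+y_{i+1}y'_{i+1}K(d)+4V_i.\tag{11}$$
In (10) we used $(1+t)/(1-t)^2\le1+5t$ on $[0,1/4]$.

*The set does not shrink too fast.* By (10), $F_{i\wedge\tau}^{-2}\exp(-5\sum_{j<i\wedge\tau}V_j)$ is a nonnegative supermartingale. By the maximal inequality, with probability at least $0.95$,
$$F_i^2\ge e^{-5V}/20\quad\text{for all }i\le\tau.\tag{12}$$

*Correlated pairs stay rare.* The right side of (11) is deterministic and nonnegative, so induction gives
$$\mathbf E\big[U_i(z)U_i(z')\mathbf 1_{\tau\ge i}\big]\le\prod_{j\le i}\big(1+4V_{j-1}+y_jy_j'K(d)\big).$$
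Expand the product and average over $y,y'\in Y$. The result is at most $e^{4V}\Phi_i(|K(d)|)$. By (9),
$$\mathbf E\big[F_i^2\xi_i\mathbf 1_{\tau\ge i}\big]\le e^{4V}\,\mathbf E\big[\kappa(d)\Phi_i(|K(d)|)\big].$$
If (12) holds and $\tau=i<m$, then $F_i^2\xi_i>\eta_ie^{-5V}/20$. By Markov's inequality, summed over $i$, the probability that (12) holds and $\tau<m$ is at most $16000\,e^{9V}R\le0.02$.

*There are few skips.* By condition 2, the expected number of skips among the first $\tau$ constraints is at most $\beta m+16\sum_i\eta_i\le\beta m+0.04$. This number reaches $\lfloor10\beta m\rfloor+1$ with probability at most $0.14$. The three failure probabilities add up to less than $1/4$. □

### 3.3 Matching the Bounds

Let $h_d=\log\binom nd$.

**Lemma 4** (Correlation vs. Entropy). *For a symmetric family, $h_d|K(d)|\le C_0\Lambda$ for all $d$, where $C_0$ is absolute.*

*Proof.* We first prove a standard type of Krawtchouk estimate:
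$$\Big|\operatorname*{avg}_{|T|=j}(-1)^{|T\cap D|}\Big|\le e^{-\|j\|\|d\|/(16n)}.\tag{13}$$
The left side is unchanged by complementing either set and is symmetric in $j,d$. So assume $1\le d\le j\le n/2$.

Pair $\lceil d/4\rceil$ elements of $D$ with distinct elements outside $D$. Among sets $T$ that contain exactly one element of some pair, swapping within the first such pair is a sign-reversing involution. It remains to bound the probability that $T$ splits no pair.

Expose the pairs in order. Before each pair, fewer than $d/2$ elements are exposed. At least $j/2$ elements of $T$ and $n/4$ elements of its complement remain, so the pair is split with probability at least $j/(4n)$. This proves (13).

The lemma is trivial if $\|d\|=0$. Otherwise let $J=\lceil n/\|d\|\rceil$. For every integer $i\ge1$ we have $W_{<iJ}\le\Lambda iJ/(n\log J)$. This follows from the definition of $\Lambda$ if $iJ\le n$, and from $\Lambda\ge\log n$ if not. By (3) and (13),
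$$|K(d)|\le\sum_{i\ge1}e^{-(i-1)/16}\,W_{<iJ}\le\frac{C\Lambda}{\|d\|\log(n/\|d\|)}.$$
Finally, $h_d\le3\|d\|\log(n/\|d\|)$. □

*Proof of Theorem 1.* For the lower bound we may assume $\Lambda\ge4096\log n$. Let $J$ attain $\Lambda$ and put $\delta=1/(2J)$. In Lemma 2(b) we have $s^*\ge W_{<J}/64$, so $s^*\delta n\ge\Lambda/(128\log J)\ge32$. Taking $k=\lfloor\frac14\delta n\log(1/\delta)\rfloor$ gives $L(\mathcal H)\ge c\Lambda-C$.

For the upper bound let $C_1$ be a large constant. If $k<2C_1\Lambda$, use $m=0$. Otherwise let $|S|=2^k$ and
$$m=\Big\lfloor\frac{k-C_1\Lambda}{1-H_2(1/4)}\Big\rfloor\le6k.$$
Let $Y$ consist of the strings with at most $m/4$ minus signs. Then $\ell_0:=m-\log|Y|=k-C_1\Lambda+O(\log n)$.

Put $\kappa(d)=1$ if $h_d<k/4$, and $\kappa(d)=0$ otherwise. Put $\alpha=4C_0\Lambda/k$ and $\beta=4\alpha$. Conditions 1 and 2 of Lemma 3 follow from Lemma 4.

For condition 3, a random pair in $S$ has distance $d$ with probability at most $2^{h_d-k}$. Consider $d$ with $\kappa(d)=1$, and use (8).

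- If $|K(d)|\le1/20$, then $2^{h_d-k}\Phi_i\le2^{-3k/4}(1.05)^{6k}\le2^{-k/4}$.
- Otherwise $h_d\le20C_0\Lambda$, and $2^{h_d-k}\Phi_i\le2^{20C_0\Lambda+\ell_0-k}$.

Since $\Lambda\ge\log n$, it follows that $R\le2^{-C_1\Lambda/2+O(\Lambda)}$, with an implied constant independent of $C_1$. Also $\alpha m\le24C_0\Lambda$. So condition 3 holds when $C_1$ is large.

Thus the test with $v=\lfloor m/4\rfloor+\lfloor10\beta m\rfloor$ detects size $2^k$. Increasing the radius of a Hamming ball from $r\ge\lfloor m/4\rfloor$ to $r+1$ multiplies its volume by at most $(m+1)/(r+1)\le4$. The level is therefore at least $\ell_0-20\beta m=k-O(\Lambda)$. □

**Corollary 1** (Which Templates Count). *A sequence of symmetric families has loss $o(n)$ if and only if $W_{<J}\to0$ for every fixed $J$. For the symmetric families of balanced monotone templates $f_n$, this holds if and only if the $f_n$ are asymptotically uncorrelated with all weighted majority functions.*

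*Proof.* The first claim follows from Theorem 1, since $(\log J)/J\to0$. For monotone templates, (4) bounds the weight above degree $n/2$ by $2/\sqrt n$. The condition then says that the weight at each fixed degree vanishes. Theorems 1.9 and 1.7 of Benjamini et al. (1999) state that this is equivalent to noise sensitivity, and that for monotone functions noise sensitivity is equivalent to vanishing maximum correlation with weighted majorities. □

In particular, every linear threshold function has Fourier weight at least $1/2$ on degrees zero and one (Gotsman & Linial, 1994). By Lemma 2(a), MAJORITY constraints of any length or density undercount a subcube of dimension $\lfloor n/2\rfloor$ by a factor $2^{\Omega(n)}$.

## 4 Hashing with Monotone Templates

Let $L_{\rm mon}(n,k)$ be the infimum of $L(\mathcal H,k)$ over monotone families. The template may thus be tuned to $k$, as in the algorithm of Achim et al. Define
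$$u=\frac{k}{\sqrt n\,\log(2n/k)},\qquad\psi(u)=\frac{\ln^2(2+u)}{(1+u)^2},\qquad\Delta(n,k)=k\Big(1-\frac kn\Big)\psi(u).$$

**Theorem 2** (Optimal Monotone Hashing). *For all $1\le k\le n$,*
$$1+L_{\rm mon}(n,k)=\Theta\big(1+\Delta(n,k)\big).$$
*In particular, $\max_kL_{\rm mon}(n,k)=\Theta(\sqrt n\log n)$. For each fixed $\epsilon>0$, hard tests attain the upper bound for all $k\ge n^{1/2+\epsilon}$, with a constant depending on $\epsilon$.*

The claim about the maximum follows from the formula. Indeed $\Delta\le\sqrt n\log(2n)\,u\psi(u)$, the function $u\psi(u)$ is bounded, and $k\approx\sqrt n\log n$ attains this order.

### 4.1 Lower Bound

A monotone template with small total influence is noise stable. One with large total influence has large degree-one weight, by (4). Either property causes loss.

*Proof of the lower bound.* Let $c_1$ be a small constant. If $k\ge c_1n$, then $u=\Theta(\sqrt n)$ and $\Delta=\Theta((1-k/n)\log^2n)$. Lemma 2(a) and (5) give the claim.

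If $k<c_1n$, put $\delta=8(1+u)/\sqrt n$ and $\delta_0=8u/\sqrt n$. For small $c_1$ we have $\delta_0\le\delta\le1/10$ and $1/\delta_0\ge\sqrt{2n/k}$. Hence
$$\tfrac14\delta n\log(1/\delta)\ge\tfrac14\delta_0n\log(1/\delta_0)\ge k.$$
Also $(1-2\delta)^2\ge e^{-5\delta}\ge1/2$ and $\sum_jW_j\ge1/3$. Jensen's inequality and (4) give
$$4s^*\ge\sum_jW_je^{-5\delta j}\ge\max\Big\{\frac13e^{-15\delta I},\ \frac{I^2}{2n}\Big\}.$$
If $15\delta I\le\ln(2+u)$, the first term is at least $c\psi(u)$. Otherwise the second is. Therefore $s^*\ge c\psi(u)$, and
$$s^*\delta n\ge c\sqrt n\,\frac{\ln^2(2+u)}{1+u}.$$
This tends to infinity uniformly over $0\le u\le\sqrt n$. Lemma 2(b) gives $L(\mathcal H,k)\ge ck\psi(u)-C$. □

We can now see why the upper bound needs Lemma 3. Let $X$ count the points of a half-dimensional subcube in a hard cell of a symmetric monotone family, with $m=\Theta(n)$. Jensen's inequality, (2) and (5) give
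$$\frac{\mathbf EX^2}{(\mathbf EX)^2}=\mathbf E(1+K(d))^m\ge(1+s)^m\ge e^{c\log^2n}.$$
So Chebyshev's inequality gives nothing, even when $\mathbf EX$ is exponentially large.

### 4.2 An Optimal Template

Fix $0<\omega\le\sqrt n$. Draw a Poisson number of terms with mean $e^\omega\ln2$. Each term includes each variable independently with probability $1-e^{-2\omega/n}$. Let $f(x)=1$ if all variables of some term equal $1$, and $f(x)=-1$ otherwise. Let $\mathcal D_\omega$ be the resulting symmetric monotone family.

**Lemma 5** (Correlations of the Random DNF). *Put $\gamma=\omega^2/n$, $r=e^{-\omega d/n}$ and $\rho=1-2d/n$. For $\mathcal D_\omega$:*

*(a) $|K(d)|\le r+(1-r)\gamma$.*

*(b) $|K(d)|\le r+\gamma(|\rho|+C\sqrt\gamma)$.*

*(c) For every $\mu$ as in Lemma 3, $\Pr[|\mathbf E_\mu\,\varepsilon g(x)|>1/2]\le2e^{-1/(64\gamma)}+16\,\mathbf E_{\mu\otimes\mu}\,r$.*

*Proof.* The output sign affects none of these quantities, and the law of $f$ is permutation invariant. So take $g(x)=f(a_1x_1,\dots,a_nx_n)$ with $a$ uniform. Put $t_x=\frac\omega n\sum_ia_ix_i$.

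Given $a$, the number of terms satisfied at $x$ is Poisson with mean $\lambda=e^{t_x}\ln2$. Let $\lambda'$ be the corresponding mean at $x'$. The number of terms satisfied at both points has mean $r\sqrt{\lambda\lambda'}$. Hence $\mathbf E[g(x)\mid a]=\Psi(t_x)$, where $\Psi(t)=1-2^{1-e^t}$, and
$$\operatorname{Cov}(g(x),g(x')\mid a)=4e^{-\lambda-\lambda'}\big(e^{r\sqrt{\lambda\lambda'}}-1\big).$$
Cauchy–Schwarz on the power series bounds the last bracket by $r\sqrt{(e^\lambda-1)(e^{\lambda'}-1)}$. Therefore
$$0\le\operatorname{Cov}(g(x),g(x')\mid a)\le r\sqrt{(1-\Psi(t_x)^2)(1-\Psi(t_{x'})^2)}\le r\min\{1,\,1-\Psi(t_x)\Psi(t_{x'})\}.\tag{14}$$

Let $K_0=\mathbf E[\Psi(t_x)\Psi(t_{x'})]$. By (14),
$$K_0\le K(d)\le\min\{r+K_0,\ r+(1-r)K_0\}.$$
Differentiation gives $|\Psi(t)|\le|t|$ and $\Psi(t)=t\ln2+O(t^2)$ on all of $\mathbb R$. Moreover $\mathbf Et_x^2=\gamma$, $\mathbf Et_xt_{x'}=\gamma\rho$ and $\mathbf Et_x^4\le3\gamma^2$. So $|K_0|\le\gamma$ and $|K_0|\le\gamma|\rho|+C\gamma^{3/2}$, which proves (a) and (b).

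For (c), given $a$, the variable $\mathbf E_\mu\,\varepsilon g(x)$ has mean at most $\mathbf E_\mu|t_x|$ in absolute value. By (14), its variance is at most $\mathbf E_{\mu\otimes\mu}\,r$. Jensen's inequality and the Gaussian bound on moments of Rademacher sums give
$$\mathbf E_a\exp\big((\mathbf E_\mu|t_x|)^2/(4\gamma)\big)\le\sqrt2.$$
So $\mathbf E_\mu|t_x|>1/4$ with probability at most $2e^{-1/(64\gamma)}$. Chebyshev's inequality bounds the probability of a further deviation of $1/4$. □

*Proof of the upper bound in Theorem 2.* We fix a small constant $c_2$ and then a large constant $u_0$. If $u\le u_0$, then $\Delta=\Theta(k)$ and $m=0$ suffices. So let $u>u_0$ and $|S|=2^k$.

*Parameters.* Put
$$d^*=\frac{c_2k}{\log(2n/k)},\qquad\omega=\frac{8n\ln u}{d^*},\qquad\rho^*=2\Big(1-\frac kn\Big)+2n^{-1/4}.$$
For small $c_2$,
$$\sum_{d<d^*}\binom nd\le2^{k/20},\qquad\frac{k\omega}n=\frac8{c_2}\log(2n/k)\ln u\ge100\log n.\tag{15}$$
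The second inequality holds because either $k\le n^{3/4}$ or $u\ge n^{1/5}$. We have $\gamma=O(\psi(u))$, so $\gamma\le1/2$ for large $u_0$. Also $r\le u^{-8}$ for $d\ge d^*$.

Apply Lemma 3 to $\mathcal D_\omega$ with $Y=\{(1,\dots,1)\}$ and
$$\kappa(d)=\begin{cases}(1+r)/2&d<d^*,\\ \gamma&d\ge d^*,\ |\rho|>\rho^*,\\0&\text{otherwise,}\end{cases}$$
$$\alpha=u^{-8}+\gamma(\rho^*+C\sqrt\gamma),\qquad\beta=17u^{-8},\qquad m=k-\lceil25(1+\alpha k)\rceil.$$
For large $u_0$, Lemma 5 gives conditions 1 and 2, and $m\ge k/2$. We also have
$$\alpha k+ku^{-4}=O(1+\Delta).\tag{16}$$
For $k\le n/2$ this follows from $\alpha+u^{-4}=O(\psi(u))$. For $k>n/2$ we have $u\ge\sqrt n/4$ and $\gamma=O(\log^2n/n)$, so every contribution other than $2k\gamma(1-k/n)$ is $o(1)$.

*Condition 3.* Here $\Phi_i(t)=(1+t)^i$. Pairs with $d=0$ contribute at most $\sum_i(m-i)^22^{i-k}\le6\cdot2^{m-k}$ to $R$.

For $1\le d<d^*$, Lemma 5(a) gives
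$$1+|K(d)|\le2\Big(1-\frac{1-r}4\Big)\le2^{1-\min(1,\omega d/n)/5}.$$
By (15) and $k\ge\sqrt n$, these pairs contribute at most
$$m^32^{m-k}\sum_{1\le d<d^*}\binom nd2^{-k\min(1,\omega d/n)/10}\le n^32^{m-k}\Big(\sum_{d\ge1}n^{-9d}+2^{-k/20}\Big)\le2^{m-k}.$$

Pairs with $d\ge d^*$ and $|\rho|>\rho^*$ exist only if $k>n/2$. For $t=\pm n^{-1/4}$, inequality (6) gives
$$\mathbf E_{x,x'\in S}\prod_i(1+tx_ix_i')\le4^{|t|(n-k)}.$$
The product is at least $\exp(tn\rho-t^2n)$. Markov's inequality therefore gives $\Pr[|\rho|>\rho^*]\le2e^{-\sqrt n}$. For these pairs, $(1+|K(d)|)^m\le e^{n(\gamma+u^{-8})}=e^{O(\log^2n)}$. They contribute at most $e^{-\sqrt n/2}$, which is $o(e^{-9\alpha m})$ because $\alpha m=O(\log^2n)$ when $k>n/2$.

Since $7\cdot2^{m-k}\le3\cdot10^{-7}e^{-9\alpha m}$, condition 3 holds.

*The level.* The test with $v=\lfloor170u^{-8}m\rfloor$ detects size $2^k$. By (16), its level is at least
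$$m-mH_2(170u^{-8})\ge m-O(ku^{-4})\ge k-O(1+\Delta).$$

Finally, the constant $8$ in $\omega$ and in $u^{-8}$ can be replaced by any larger constant, at the cost of increasing $u_0$ and the implied constants. If $k\ge n^{1/2+\epsilon}$, replacing it by $\max(8,2/\epsilon)$ makes $v=0$. □

When $k=\Omega(n)$ we have $\omega=O(\log n)$, so this DNF has polynomial expected size. Tuning the template to $k$ is essential, as the next result shows.

**Corollary 2** (One Template for All Sizes). *The least worst-case loss $L(\mathcal H)$ of a single symmetric monotone family is $\Theta((n\log n)^{2/3})$.*

*Proof.* By Theorem 1 it suffices to estimate $\Lambda$. Taking $J=2$ and using (4) gives $\Lambda\ge I^2/2$. Taking $J=\lceil2I\rceil+2$ gives $W_{<J}\ge1/2$ by Markov's inequality, so $\Lambda\ge n\log J/(2J)$. One of these two bounds is $\Omega((n\log n)^{2/3})$.

For $\mathcal D_\omega$, let $d\sim\mathrm{Bin}(n,1/(2J))$. By (3) and Lemma 5(a),
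$$\sum_{j<J}W_j\le4\sum_jW_j(1-1/J)^j=4\,\mathbf EK(d)\le4\big(\gamma+e^{-\omega/(4J)}\big).$$
The weight above degree $n/2$ is at most $2/\sqrt n$. Hence $\Lambda=O(\omega^2+n\log n/\omega+\sqrt n)$. Take $\omega=(n\log n)^{1/3}$. □

## 5 Discrete Integration and Model Counting with TRIBES

Replace $S\subseteq\{\pm1\}^n$ by $S'=S\times\{\pm1\}^{N-n}$. The new variables occur only in the hash constraints. Theorem 2 permits constant loss once $N$ has order $n\log^2n$. We show that TRIBES achieves this with hard tests.

Let $a$ be the largest integer with $a2^{a+1}\le N$. Our template is the OR of $b=2^{a+1}$ ANDs on disjoint groups of $a$ variables. It rejects with probability $q=(1-2^{-a})^b\approx e^{-2}$, and we put $p=1-q$. Every constraint is required to be true, with no random target bit. The following calculation is in the spirit of the analysis of logarithmic-width random clauses by Frieze & Wormald (2005).

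**Proposition 2** (Concentration for Padded TRIBES). *Let $N\ge n\log^2N$, and let $X$ be the number of points of $S'$ in a hard cell of this family. If $\mu=\mathbf EX\ge1$, then*
$$\operatorname{Var}X\le\mu+C\mu^2\,\frac{(n+\sqrt N)\log^2N}{N}.$$

*Proof.* Take two points at distance $d$, and put $z=(1-d/N)^a$. A group that avoids the coordinates where they differ is false at both with probability $1-2^{-a}$. For any other group this probability is $1-2^{1-a}$. Any $j$ specified groups all avoid those coordinates with probability at most $z^j$. Expanding the product over groups, both points are rejected with probability at most
$$F(z)=(1-2^{1-a}+2^{-a}z)^b.$$
The function $F$ is increasing and convex. It satisfies $F(2^{-a})=q^2$, $F(1)=q$ and $F(z)\le qe^{-2(1-z)}$. So the probability $P_d\le1-2q+F(z)$ that both points are accepted obeys
$$P_d\le p-q\big(1-e^{-2(1-z)}\big),\qquad P_d\le p^2+pq\,\frac{(z-2^{-a})_+}{1-2^{-a}}.$$
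Using $q\le\ln(1/p)\le q/p$, we get $P_d\le p^{2-\phi}$, where
$$\phi=\min\big\{e^{-2(1-z)},\ 2(z-2^{-a})_+\big\}.$$

Let $k=\log|S'|=(1-o(1))N$. Since $\mu\ge1$, we have $p^{-m}\le2^k$. For a uniform pair from $S'$,
$$\mathbf EX^2/\mu^2\le1/\mu+\mathbf E\big[\mathbf 1_{d\ge1}2^{k\phi}\big].$$
Distance $d$ contributes at most $\binom Nd2^{-k(1-\phi)}$ to the last expectation. Note that $a=(1-o(1))\log N$.

- If $1\le d\le N/(100a)$, then $1-\phi\ge1.9ad/N$, and the contribution is at most $N^{-0.8d}$.
- If $N/(100a)<d\le N/\sqrt a$, then $1-\phi\ge c$ and $\binom Nd=2^{o(N)}$.
- If $N/\sqrt a<d\le N/4$, then $\phi=o(1)$ and $\binom Nd\le2^{0.82N}$.

These ranges contribute $O(N^{-0.8})$ in total.

For $d>N/4$, put $\rho=1-2d/N<1/2$, so $z=2^{-a}(1+\rho)^a$. We have $\rho\le n/N+\rho'$, where $N\rho'$ is the inner product of the two points on the dummy coordinates. This is a sum of independent signs.

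If $\rho\le1/a$, then $N2^{-a}=O(a)$ gives $k\phi\le Ca^2\rho_+$. Such pairs contribute at most
$$\mathbf E\exp\big(Ca^2(n/N+|\rho'|)\big)=1+O\big(a^2n/N+a^2/\sqrt N\big).$$
If $1/a<\rho<1/2$, then $k\phi\le2N(3/4)^a\le N^{0.6}$. This event requires $\rho'>1/(2a)$ and has probability at most $e^{-N/(8a^2)}$, so its contribution is negligible. □

Choose $N=\lceil C_3n\log^2n\rceil$, with $C_3$ large enough that $\operatorname{Var}X\le\mu+\mu^2/20$.

> **Algorithm 1** PADDED-TRIBES-WISH$(w,n,T)$
>
> 1. Set $M_0=\max_xw(x)$.
> 2. For $i=1,\dots,n$:
>    - Let $m_i$ be the largest integer with $2^{N-n}p^{m_i}\ge2^{-i}$.
>    - Draw $T$ independent hard cells in $\{\pm1\}^N$, each with $m_i$ TRIBES constraints.
>    - For each cell $\mathcal C$, compute $\max\{w(x):(x,x')\in\mathcal C\}$. Let $M_i$ be the median.
> 3. Return $\hat Z=M_0+\sum_{i=1}^n2^{i-1}M_i$.

**Theorem 3** (A Two-Sided Guarantee for TRIBES). *For every $w\ge0$ and $T\ge C\log(n/\delta)$, Algorithm 1 returns $Z/8\le\hat Z\le4Z$ with probability at least $1-\delta$. Each query has $O(n\log^2n)$ variables and TRIBES constraints. Conversely, monotone templated tests need $N=\Omega(n\log^2n)$ to have constant loss on all padded sets.*

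*Proof.* Put $w_{-1}=w_0$, and consider one trial at index $i$. If $i+2\le n$, the $2^{i+2}$ heaviest points have $\mu\ge4$ after padding. By Proposition 2 and Chebyshev's inequality, the cell misses them with probability at most $0.3$. Fewer than $2^{i-2}$ points are heavier than $w_{i-2}$. By Markov's inequality, the cell meets their padded set with probability at most $1/(4p)\le0.3$.

Chernoff's bound now gives $w_{i+2}\le M_i\le w_{i-2}$ for all $i\ge1$, with probability at least $1-\delta$. By (1),
$$\hat Z\ge w_0+\tfrac18\sum_{j\ge3}2^jw_j\ge Z/8,\qquad\hat Z\le4w_0+4\sum_{j\ge1}2^{j-1}w_j\le4Z.$$

For the converse, one of the padded sets is a subcube of codimension $\min(n,\lfloor N/2\rfloor)$. By Lemma 2(a) and (5), the loss on it is at least $c(n/N)\log^2N-C$. This is bounded only if $N=\Omega(n\log^2n)$. □

Taking $w$ to be the indicator of a formula's solutions gives the same guarantee for model counting.

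## 6 Conclusion

We showed that the Fourier spectrum determines the counting error of a templated hash family, and we found the optimal error of monotone templates at every set size. The two templates proposed by Achim et al. behave very differently. MAJORITY undercounts subcubes exponentially, while padded TRIBES gives a constant-factor guarantee, as parity does.

These results concern accuracy given an optimization oracle, for independent constraints whose acceptance probability is bounded away from $0$ and $1$. We have not measured solver time, and whether padded TRIBES keeps its practical speed is an experimental question. It also remains open whether hard tests attain Theorem 2 for $k=n^{1/2+o(1)}$, and whether polynomial-size templates attain it for all $k$.
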